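# Privacy Leakage in Networks of Accumulate-and-Dump Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates travel from a source to a monitor through a network of servers. Each server keeps its freshest update and forwards it when an outgoing link is active. An adversary sees when fresher updates reach the monitor. We bound the maximal leakage rate for arbitrary topologies. Suppose each link $e$ is active independently in each slot with probability $\mu_e$, and that at every node the incoming probabilities and the outgoing probabilities each sum to at most $\gamma<1$. Then the leakage rate is at most a universal constant times $(1-\gamma)^{-3}\sqrt{\gamma/R}$, where $R$ is the effective resistance from source to monitor when link $e$ has resistance $1/\mu_e$. For sources with full support we prove three further results: (1) the order $R^{-1/2}$ is sharp, and leakage need not decay when $\gamma=1$; (2) across a directed square grid with a common link probability, the leakage rate vanishes with distance below the oriented percolation threshold and stays bounded away from zero above it; (3) for a stationary source, among all networks with stationary schedules independent of the arrivals, one server with evenly spaced dumps has the smallest age of information (AoI) at every leakage rate.

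## I. Introduction

Encryption hides the contents of a sensor's updates but leaves their timing exposed. A server can obscure the timing by holding and discarding updates, at the cost of staler information at the monitor. In many systems, however, updates cross a network of relays before anyone can observe them. Every relay adds random delay and overwrites old updates, which should help privacy. Multiple routes make the delay more predictable, which should hurt it. We ask how much privacy a given network provides, and whether a network can offer a better trade-off than a single server.

Sathyavageeswaran et al. [1] introduced the trade-off between maximal leakage [3] and AoI [4] for one server. They showed that Random Accumulate-and-Dump (RAD), which dumps with probability $\mu$ in each slot, has leakage rate $\log(1+\mu)$. Deterministic Accumulate-and-Dump (DAD) with period $\tau$ has rate $(\log 2)/\tau$. They left networks for future work. Their later paper [2] optimizes two classes of single-server policies and finds that the best dumping timer dithers between two adjacent periods.

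Age in networks of such servers is well studied [5]–[7] and is described by first-passage percolation [8]. Work on the privacy of gossip [9], [10] concerns the identity of the node that started a rumor. We know of no earlier bounds of the present kind on the timing leakage of an update stream in a general network.

In planar first-passage percolation, passage times over distance $L$ fluctuate at least on the scale $\sqrt{\log L}$ under suitable assumptions [11]–[13]. Elboim [14] proved a matching small-ball bound for absolutely continuous weights. Such estimates do not by themselves bound maximal leakage. It can be dominated by rare schedules, and Section III-B gives a network with a widely spread delay that leaks almost a bit per slot.

Our main contribution is an upper bound that accounts for these rare schedules. For every network of independent memoryless links, we bound the leakage rate by the concentration of a *single* update's passage time under deadlines (Theorem 2). When the load $\gamma$ is below one, we bound that concentration by effective resistance (Theorem 3). The method also locates a privacy phase transition on the directed grid (Theorem 4). A much simpler lower bound gives the exact age-leakage trade-off over all networks with stationary, arrival-independent schedules (Theorem 5). All lower bounds on leakage assume a source with full support.

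## II. System Model and Paper Overview

The network is a finite directed graph with an entry server $o$ and a monitor $m\ne o$ that can be reached from $o$. Time is slotted. We set $X_t=1$ if $o$ receives a new update from the source at the start of slot $t$, and $X_t=0$ otherwise.

Each node stores only the freshest update it has received. If link $e=(u,v)$ is *active* in slot $t$, then $u$ sends its stored update, unless it has none or has already sent it on $e$. Node $v$ receives the update at the start of slot $t+1$.

### A. Information Leakage

We set $Y_t=1$ if a transmission in slot $t$ gives the monitor a fresher update than it had, and $Y_t=0$ otherwise. When the monitor has one incoming link, $Y^n$ is the sequence of transmissions on that link, as in [1]. For leakage calculations the network is empty before slot 1. Logarithms are natural.

**Definition 1** (Issa et al. [3]). With $\mathcal X_n$ the support of $X^n$, the maximal leakage is
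$$\mathcal L(X^n\to Y^n)=\log\sum_{y^n}\max_{x^n\in\mathcal X_n}P(y^n\mid x^n).$$

The leakage rate is $\Lambda=\limsup_n \mathcal L(X^n\to Y^n)/n$. As in [1], we assume *full support*, $\mathcal X_n=\{0,1\}^n$. A smaller support can only reduce leakage, so our upper bounds hold for every source.

### B. Age of Information

The age at a node is the time since its stored update was generated. We write $A_i(t)$ and $A_m(t)$ for the ages at $o$ and $m$ at the start of slot $t$. For age calculations the source is stationary, the system is in steady state, and $\mathbb E A_i<\infty$. The AoI is $\mathbb E A_m$. A rate $\lambda$ Bernoulli source has $\mathbb E A_i=1/\lambda$.

### C. Server Policies

The *schedule* specifies which links are active in each slot. It is always independent of the source. We consider two classes.

- **Stationary networks.** The schedule is any stationary process for which the delay $D$ defined below is almost surely finite. Dependence across links and slots is allowed.
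- **Memoryless networks.** Link $e$ is active with probability $\mu_e\in(0,1]$, independently over links and slots. A single link is the RAD server.

For a memoryless network, let $\mu_{\min}=\min_e\mu_e$. Its *load* is
$$\gamma=\max_v\ \max\Big\{\sum_{e\text{ into }v}\mu_e,\ \sum_{e\text{ out of }v}\mu_e\Big\}.$$
Its *effective resistance* $R$, which ignores link directions, is defined by
$$\frac1R=\min_{g:\ g(o)=0,\ g(m)=1}\ \sum_{e=(u,v)}\mu_e\,\big(g(u)-g(v)\big)^2. \tag{1}$$

Section III bounds the leakage, Section IV computes the age, and Section V compares them.

## III. Maximal Leakage

### A. Leakage and Delay

Form a space-time graph with vertices $(v,t)$, $t\in\mathbb Z$. The arc $(v,t)\to(v,t+1)$ is always open. Each link $(u,v)$ gives an arc $(u,t)\to(v,t+1)$, which is open when the link is active in slot $t$.

Let $a_s(v)$ be the least $t$ such that an open path joins $(o,s)$ to $(v,t)$. It is nondecreasing in $s$. The delays $D_s=a_s(m)-s\ge1$ have a common distribution, that of a variable $D$. Put
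$$p^*=\max_d\mathbb P(D=d).$$

By induction on $t$, node $v$ begins slot $t$ with the update that entered in the latest slot $s$ satisfying $X_s=1$ and $a_s(v)\le t$. Monotonicity in $s$ then gives
$$Y_t=1\iff a_s(m)=t+1\text{ for some } s\text{ with }X_s=1. \tag{2}$$

Let $N_n$ be the number of distinct values at most $n+1$ among $a_1(m),\dots,a_n(m)$. Let $M_{n,d}$ count the slots $1\le s\le n+1-d$ with $D_s=d$.

**Lemma 1.** For every stationary network and every $d\ge1$,
$$\log\mathbb E\,2^{M_{n,d}}\le\mathcal L(X^n\to Y^n)\le\log\mathbb E\,2^{N_n}.$$

*Proof.* Identify binary sequences with subsets of $[1,n]$. By (2), every input produces a subset of $\mathcal S=\{a_s(m)-1:1\le s\le n\}\cap[1,n]$. Thus $P(y\mid x)\le\mathbb P(y\subseteq\mathcal S)$, and summing over $y$ gives the upper bound.

For $y\subseteq[d,n]$, take $x=\{t+1-d:t\in y\}$, a shifted "just-in-time" input as in [1], [2]. By (2), $P(y\mid x)\ge\mathbb P(D_s=d\text{ for all }s\in x)$. Summing over these $y$ gives the lower bound. ∎

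**Theorem 1.** Every stationary network satisfies $\Lambda\ge p^*\log2$.

*Proof.* Lemma 1 and Jensen's inequality give $\mathcal L(X^n\to Y^n)\ge(n+1-d)\,\mathbb P(D=d)\log 2$. ∎

### B. Passage Times with Deadlines

In the rest of this section the network is memoryless. Give the links independent geometric weights $\xi_e$, with $\mathbb P(\xi_e=k)=\mu_e(1-\mu_e)^{k-1}$ for $k\ge1$. Fix deadlines $\kappa_e\in\mathbb Z\cup\{\infty\}$. A path $e_1,e_2,\dots$ from $o$ is *timely* if $\xi_{e_1}+\dots+\xi_{e_i}\le\kappa_{e_i}$ for every $i$. Let $T_\kappa$ be the least weight of a timely path to $m$, or $\infty$ if there is none.

Consider an update that starts at $(o,s)$ and may use link $e$ in slot $t$ only when $t+1-s\le\kappa_e$. Its delay has the distribution of $T_\kappa$. To see this, note that reaching a node earlier never breaks a later deadline. By memorylessness, the set of nodes reached within $i$ steps is therefore the same Markov chain in both descriptions: each link $e$ that leaves the set and has $\kappa_e\ge i+1$ adds its endpoint independently with probability $\mu_e$. In particular, $D$ is distributed as the passage time without deadlines.

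For integers $j\ge0$, define
$$Q(j)=\sup_\kappa\ \sup_{t\in\mathbb Z}\ \mathbb P(t<T_\kappa\le t+j).$$

We use the van den Berg–Kesten (BK) inequality [15]. For increasing events of finitely many independent arcs, the probability that they occur on pairwise disjoint sets of open arcs is at most the product of their probabilities.

**Theorem 2.** In every memoryless network, $Q(j)\le1/48$ implies $\Lambda\le4/(j+1)$. In particular,
$$p^*\log 2\ \le\ \Lambda\ \le\ 192\,Q(1).$$

*Proof.* We reveal the possible updates from freshest to oldest. An older update must stay ahead of all the fresher ones to be delivered, so they act as its deadlines.

*Step 1: the exploration.* Fix $n$. For $s\le n+1$ put
$$b_s(v)=\min\{a_s(v),n+2\},\qquad F_s=\{(v,t):t\ge b_s(v)\}.$$
Then $F_s\supseteq F_{s+1}$, and no open arc leaves $F_s$. Call $s$ a *record* if $b_s(m)<b_{s+1}(m)$. Since $b_{n+1}(m)=n+2$, there are exactly $N_n$ records in $[1,n]$.

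Condition on the values of $F_{n+1},\dots,F_s$. This event depends only on arcs that start in $F_s$. All other arcs remain independent with their original probabilities. Probabilities in Steps 2 and 3 are conditional on this history.

*Step 2: two estimates.* For $i\ge1$, let $J_i$ count the records in $[s-i,s-1]$, and let $W_i=b_s(m)-b_{s-i}(m)$. Let $\mathcal E_i$ be the event that an open path outside $F_s$ joins some $(o,s')$ with $s-i\le s'<s$ to the monitor. Put $q_i=\mathbb P(\mathcal E_i)$ and $q_0=0$. The events $\mathcal E_i$, $\{J_i\ge1\}$ and $\{W_i\ge1\}$ coincide.

If $s'$ is a record, an open path from $(o,s')$ to $(m,b_{s'}(m))$ lies in $F_{s'}\setminus F_{s'+1}$. Different records thus give disjoint paths, at most one of which starts at $(o,s-i)$. By the BK inequality,
$$\mathbb P(J_i\ge k)\le q_i\,q_{i-1}^{\,k-1},\qquad k\ge2. \tag{3}$$

A path from $(o,s-i)$, stopped on reaching the monitor, avoids $F_s$ exactly when it meets the deadlines
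$$\kappa_{(u,v)}=\min\{b_s(u),\,b_s(v)-1\}-(s-i).$$
On $\{W_i\ge1\}$, the delay under these deadlines equals $b_s(m)-(s-i)-W_i$. Hence
$$\mathbb P(1\le W_i\le j)\le Q(j)\le 1/48. \tag{4}$$

*Step 3: one block.* Put $w=j+1$ and $\theta=(\log6)/w$. Choose the least $i\in[1,w]$ with $q_i\ge1/8$, or $i=w$ if there is none. In either case $q_{i-1}<1/8$. Write $J,W,q$ for $J_i,W_i,q_i$. We have
$$2^J=\mathbf 1\{J=0\}+2\cdot\mathbf 1\{J\ge1\}+\sum_{k\ge2}2^{k-1}\mathbf 1\{J\ge k\}.$$
By (3), the last sum has mean at most $q/3$. Together with (4), this gives
$$\mathbb E\big[2^Je^{-\theta W}\big]\le(1-q)+2\Big(\frac1{48}+\frac q6\Big)+\frac q3=1+\frac1{24}-\frac q3.$$
If $q\ge1/8$, the right side is at most 1. Otherwise $i=w$ and $e^{-\theta i}=1/6$. In both cases,
$$\mathbb E\big[2^Je^{-\theta(i+W)}\big]\le1. \tag{5}$$

*Step 4: iteration.* Start at $s=n+1$ and repeatedly replace $s$ by $s-i$, stopping once $s\le1$. There are at most $n$ blocks. By (5), the product of their factors $2^Je^{-\theta(i+W)}$ has mean at most 1.

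The blocks contain all records in $[1,n]$. Their lengths sum to at most $n+w$. So do their values of $W$, since $b_s(m)\ge s+1$. Therefore
$$\mathbb E\,2^{N_n}\le e^{2\theta(n+w)},$$
and Lemma 1 gives $\Lambda\le2\theta<4/w$.

For the last claim, use $Q(j)\le jQ(1)$ with $j=\lfloor1/(48Q(1))\rfloor$, together with Theorem 1. ∎

If there is only one simple path from $o$ to $m$, deadlines either leave the passage time unchanged or make it infinite. Then $Q(1)=p^*$. Theorem 2 thus determines the leakage of every line or tree, with arbitrary link probabilities, within a universal factor.

In general, $Q(1)$ cannot be replaced by $p^*$. Put one link of probability $\mu$ in parallel with a line of $k$ always-active links. Then $p^*\le\max\{\mu,(1-\mu)^{k-1}\}$. With probability $(1-\mu)^n$ the direct link is idle for $n$ slots, so Lemma 1 with $d=k$ gives $\Lambda\ge\log(2(1-\mu))$. For small $\mu$ and large $k$, $p^*$ is near zero while $\Lambda$ is near $\log2$.

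### C. Effective Resistance

Fix an integer $\ell\ge1$. Call link $e$ *fast* if $\xi_e\le\ell$ and *slow* otherwise. It is fast with probability $p_e\le\ell\mu_e$.

For a node $v$, let $K_v$ be the set of links on directed walks from $v$ that use only fast links. For a link $e=(u,v)$, let $K_e=\{e\}\cup K_v$. The set $K_e$ does not depend on $\xi_e$, because a walk that uses $e$ merely returns to $v$. We call $\chi$ a *cluster bound* if
$$\mathbb E|K_o|\le\chi\quad\text{and}\quad\sum_e p_e\,\mathbb E\big[|K_e|^2\,\mathbf 1\{f\in K_e\}\big]\le\chi\,p_f\quad\text{for every link }f. \tag{6}$$

The next three lemmas are proved in the Appendix.

**Lemma 2.** If $\chi$ is a cluster bound, then $Q(j)\le(2+j/\ell)\sqrt{\chi\ell/R}$ for all $j$.

**Lemma 3.** If $\ell\gamma\le\beta<1$, then $\chi=2(1-\beta)^{-6}$ is a cluster bound.

**Lemma 4.** Every memoryless network satisfies $\operatorname{Var}D\le\mathbb E D/\mu_{\min}$.

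**Theorem 3.** There is a universal constant $C$ such that every memoryless network with load $\gamma<1$ satisfies
$$\frac1{10}\sqrt{\frac{\mu_{\min}}{\mathbb E D}}\ \le\ \Lambda\ \le\ \frac{C}{(1-\gamma)^3}\sqrt{\frac\gamma R}.$$
The lower bound holds at every load.

*Proof.* We first show that if $\chi$ is a cluster bound, and either $\ell=1$ or $\ell\gamma\le1$, then
$$\Lambda\le384\sqrt{\chi/(\ell R)}. \tag{7}$$
Put $\varepsilon=\sqrt{\chi\ell/R}$. If $\varepsilon\le1/192$, take $j=\lfloor\ell/(96\varepsilon)\rfloor$. Lemma 2 gives $Q(j)\le1/48$, and Theorem 2 gives $\Lambda\le384\varepsilon/\ell$, which is (7).

Suppose instead that $\varepsilon>1/192$. The count $N_n$ is at most the number of slots in $[1,n]$ in which a link into $m$ is active. By Lemma 1, $\Lambda\le\min\{\log2,\gamma\}\le1/\ell<192\varepsilon/\ell$. This proves (7).

Now take $\beta=\max\{\gamma,1/2\}$ and $\ell=\lfloor\beta/\gamma\rfloor$. Then $\ell\ge1/(4\gamma)$ and $1-\beta\ge(1-\gamma)/2$. Lemma 3 and (7) give the upper bound with $C=10^4$.

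For the lower bound, put $\sigma=\sqrt{\mathbb ED/\mu_{\min}}\ge1$. By Lemma 4 and Chebyshev's inequality, $D$ is within $2\sigma$ of its mean with probability at least $3/4$. That interval contains at most $5\sigma$ integers, so $p^*\ge3/(20\sigma)$. Theorem 1 completes the proof. ∎

A line of $k$ links with probability $\mu\le1/2$ has $\gamma=\mu$ and $R=\mathbb ED=k/\mu$. Both bounds are then of order $\mu/\sqrt k$. The hypothesis $\gamma<1$ cannot be relaxed to $\gamma\le1$: a line of always-active links has $\gamma=1$, $R=k$ and $\Lambda=\log2$.

**Corollary 1.** Suppose the nodes of a memoryless network with $\gamma<1$ lie in the plane, at mutual distances at least 1, and every link has length at most $h$. If the monitor is at distance $L$ from $o$, then
$$\Lambda\le\frac{C_h\,\gamma}{(1-\gamma)^3\sqrt{\log(1+L)}},$$
where $C_h$ depends only on $h$.

*Proof.* Place $o$ at the origin and use $g(v)=\min\{1,\log(1+|v|)/\log(1+L)\}$ in (1). Along a link out of $u$, the function $g$ changes by at most $h(1+h)/[(1+|u|)\log(1+L)]$. It does not change if $|u|\ge L+h$.

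The annulus $2^i\le1+|u|<2^{i+1}$ contains $O(4^i)$ nodes, so $\sum_{|u|<L+h}(1+|u|)^{-2}=O_h(\log(1+L))$. Hence, at any load,
$$1/R\le C_h'\,\gamma/\log(1+L). \tag{8}$$
Now apply Theorem 3. ∎

### D. A Phase Transition on the Grid

The directed grid has nodes $\{0,\dots,k\}^2$, with $o=(0,0)$ and $m=(k,k)$. Links point east and north, and each has probability $\mu$. Let $\Lambda_k(\mu)$ be its leakage rate.

In oriented bond percolation on $\mathbb Z^2$ with parameter $\mu$, let $H$ be the length of the longest open path from the origin. Put $\pi(\mu)=\mathbb P(H=\infty)$. The critical probability is $p_c=\inf\{\mu:\pi(\mu)>0\}$, numerically about $0.645$. For $\mu<p_c$, the tail of $H$ decays exponentially [16]. The role of this threshold in growth models goes back to Durrett and Liggett [17]; see also [11].

**Theorem 4.** For every $k\ge1$,
$$\Lambda_k(\mu)\le\frac{C_\mu}{\sqrt{\log(1+k)}}\quad\text{if }\mu<p_c,\qquad\qquad\Lambda_k(\mu)\ge\frac{\log2}{4}\,\pi(\mu)^2>0\quad\text{if }\mu>p_c.$$
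The constant $C_\mu$ depends only on $\mu$.

*Proof.* Take $\ell=1$. The fast links form an oriented percolation with parameter $\mu$, which we extend to all of $\mathbb Z^2$.

Let $\mu<p_c$. If the longest fast path from the head of $e$ has length $H_e$, then $|K_e|\le(H_e+1)^2$. Given $f$ and $j\ge0$, at most $2j+1$ links $e$ begin a directed path $e=e_0,\dots,e_j=f$. For these links, $f\in K_e$ requires $H_e\ge j$. Thus (6) holds with
$$\chi=\sum_{j\ge0}(2j+1)\,\mathbb E\big[(H+1)^4\mathbf 1\{H\ge j\}\big]=\mathbb E(H+1)^6<\infty,$$
uniformly in $k$. The first claim follows from (7) and (8).

Let $\mu>p_c$. By reflection symmetry, with probability at least $\pi(\mu)/2$ a fast path joins $(0,0)$ to some $(x,2k-x)$ with $x\ge k$. By reversal, the same bound holds for a fast path to $(k,k)$ from some $(x',-x')$ with $x'\ge0$. Increasing events of independent links are positively correlated [18], so both paths exist with probability at least $\pi(\mu)^2/4$.

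Compare the two paths on successive antidiagonals. The difference of their first coordinates starts nonpositive, ends nonnegative, and changes by at most one per step. They therefore meet, which gives a fast path from $o$ to $m$. This path is directed, so it lies in the square. Hence $\mathbb P(D=2k)\ge\pi(\mu)^2/4$, and Theorem 1 applies. ∎

## IV. Age of Information

The sampling argument of [1], [5] applies to every stationary network. Let $Z_t=\min\{d\ge1:a_{t-d}(m)\le t\}$. At the start of slot $t$, the monitor holds the update that $o$ held at the start of slot $t-Z_t$. Thus
$$A_m(t)=A_i(t-Z_t)+Z_t.$$
By monotonicity, $Z_t\le d$ exactly when $D_{t-d}\le d$. So $Z_t$ has the distribution of $D$. It is independent of the stationary process $A_i$, which gives
$$\mathbb E A_m=\mathbb E A_i+\mathbb E D. \tag{9}$$

## V. Maximal Leakage vs Average AoI

**Theorem 5.** Let the source be stationary with full support. Fix $\rho\in(0,1]$ and put $\tau=\lfloor1/\rho\rfloor$. Over all stationary networks with $\Lambda\le\rho\log2$, the minimum AoI is
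$$\mathbb E A_i+(\tau+1)\Big(1-\frac{\rho\tau}2\Big).$$
A single server attains it. When $\rho=1/\tau$, that server is DAD with a uniformly random phase.

*Proof.* Theorem 1 gives $p^*\le\rho$, so $\mathbb P(D>d)\ge1-d\rho$. Summing over $d=0,\dots,\tau$ and using (9) gives the lower bound.

For achievability, let $\Theta$ be uniform on $[0,1)$. Use one link, active in slot $t$ when $\lfloor\Theta+\rho t\rfloor>\lfloor\Theta+\rho(t-1)\rfloor$. This schedule is stationary. It has $\mathbb P(D>d)=\max\{0,1-d\rho\}$, so it attains the stated age. Also $N_n\le\rho n+1$, so $\Lambda\le\rho\log2$ by Lemma 1. ∎

This schedule uses two adjacent periods, like the dithering policy of [2], but arranges them evenly instead of choosing them at random.

Privacy that comes from relaying alone costs much more age. The optimal server adds age of order $1/\Lambda$. By Theorem 3 and (9), a memoryless network adds at least $\mu_{\min}/(100\Lambda^2)$. A line of identical links with $\mu\le1/2$ attains this order.

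A network can also add unlimited age without changing the order of its leakage. Let $G_0$ be a single node. Form $G_{j+1}$ from two copies of $G_j$, a new entry node linked to both entries, and a new exit node fed by both exits. Give every link probability $\mu\le1/4$. The resistance of $G_j$ is less than $2/\mu$.

The delays of these networks satisfy $T_{j+1}\overset{d}{=}\min\{T_j+\eta,\,T_j'+\eta'\}$. Here all four variables are independent, primes denote copies, and $\mathbb E\eta=2/\mu$. By induction, $T_j$ is stochastically increasing in $j$. The argument of Dekking and Host [19] gives
$$\mathbb ET_j\le\mathbb ET_{j+1}\le\mathbb E\min\{T_j,T_j'\}+2/\mu=\mathbb ET_j-\tfrac12\,\mathbb E|T_j-T_j'|+2/\mu.$$
Thus $\mathbb E|T_j-T_j'|\le4/\mu$.

Now put $G_j$ in series with a line of $k\ge1$ links. Two independent copies of the total delay differ by at most $(4+\sqrt{2k})/\mu$ on average. Markov's inequality shows that $p^*$ is at least a constant times $\mu/\sqrt k$. By Theorems 1 and 3, $\Lambda$ is of order $\mu/\sqrt k$ uniformly in $j$, although the monitor is $k+2j$ hops away. The resistance bound is therefore sharp here too, and hop distance cannot take its place.

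## VI. Conclusions and Future Work

Below unit load, a large effective resistance guarantees that a memoryless network leaks little, whatever its topology. On the directed grid, privacy from distance persists up to the oriented percolation threshold and is lost above it. No stationary network with an arrival-independent schedule improves on the trade-off of one evenly dumping server.

The two bounds in Theorem 3 do not match on every network. On the grid we have not determined the true decay rate below $p_c$ or the behavior at $p_c$. By Theorem 1, a better upper bound there would also improve the small-ball estimate for the passage time. Networks whose schedules respond to arrivals fall outside our analysis.

## Appendix

### Proof of Lemma 2

The arguments in [13], [14] perturb the weights along a fixed, slowly varying profile. Here a fixed profile is not enough, because a path may cross its steep parts on links whose weights cannot be lowered. We move the perturbation from each fast stretch to the slow link before it. We control the resulting random perturbation by a discrete version of the integration by parts used in Malliavin calculus.

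Let $g$ attain the minimum in (1), and put $\delta_e=|g(u)-g(v)|$ for $e=(u,v)$. Then $\sum_ep_e\delta_e^2\le\ell/R$. Define
$$\varepsilon=\sqrt{\chi\ell/R},\qquad B_e=\sum_{f\in K_e}\delta_f,\qquad B_o=\sum_{f\in K_o}\delta_f.$$

*Step 1: integration by parts.* Let $I_e=\mathbf 1\{\xi_e\le\ell\}$ and $U_e=I_e-\mu_e\min\{\xi_e,\ell\}$. Since $\mathbb P(\xi_e=k+1)=(1-\mu_e)\mathbb P(\xi_e=k)$, every bounded function $\phi$ satisfies
$$\mathbb E\big[\min\{\xi_e-1,\ell\}\,\big(\phi(\xi_e-1)-\phi(\xi_e)\big)\big]=\mathbb E[U_e\,\phi(\xi_e)]. \tag{10}$$
The integrand on the left is zero when $\xi_e=1$. Taking $\phi=1$ gives $\mathbb EU_e=0$.

The variable $U_e$ is a sum of centered Bernoulli$(\mu_e)$ trials, stopped at the first success or at time $\ell$. Hence
$$\mathbb EU_e^2=\mu_e(1-\mu_e)\,\mathbb E\min\{\xi_e,\ell\}=(1-\mu_e)p_e\le p_e.$$
Also, $c_e:=\mathbb E[I_eU_e]=\mu_e\ell(1-\mu_e)^\ell$ is nonnegative, and $c_e\le p_e$ because $U_e\le1$.

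*Step 2: a second moment.* Put $S=\sum_eB_eU_e$. Each $B_e$ is a function of $(I_f)_{f\ne e}$. Thus $\mathbb ES=0$ and $\mathbb E[B_e^2U_e^2]\le p_e\mathbb EB_e^2$.

For $f\ne e$, write $B_e=B_{ef}+I_f\Delta_{ef}$, where $B_{ef}$ is the value of $B_e$ when $f$ is slow. Neither $B_{ef}$ nor $\Delta_{ef}$ depends on $\xi_e$ or $\xi_f$. Averaging over these two weights gives
$$\mathbb E[B_eU_eB_fU_f]=c_ec_f\,\mathbb E[\Delta_{ef}\Delta_{fe}]\le\tfrac12\,p_ep_f\,\mathbb E\big[\Delta_{ef}^2+\Delta_{fe}^2\big].$$
When $f$ is fast, $0\le\Delta_{ef}\le B_e$, and $\Delta_{ef}=0$ unless $f\in K_e$. Therefore
$$p_f\,\mathbb E\Delta_{ef}^2=\mathbb E\big[I_f\Delta_{ef}^2\big]\le\mathbb E\big[B_e^2\,\mathbf 1\{f\in K_e\}\big].$$
Sum over all pairs $e,f$, including the diagonal. Using $B_e^2\le|K_e|\sum_{f\in K_e}\delta_f^2$ and (6), we obtain
$$\mathbb ES^2\le\sum_ep_e\,\mathbb E\big[|K_e|B_e^2\big]\le\chi\sum_fp_f\delta_f^2\le\varepsilon^2. \tag{11}$$

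*Step 3: the point probabilities.* Fix deadlines $\kappa$ and an integer $t$. Let $\phi(\xi)=\mathbf 1\{T_\kappa\le t-1\}$, and let $\xi^e$ be $\xi$ with $\xi_e$ lowered by one. Apply (10) to each coordinate, conditionally on the others. By (11) and $\mathbb ES=0$,
$$\mathbb E\sum_eB_e\min\{\xi_e-1,\ell\}\big(\phi(\xi^e)-\phi(\xi)\big)=\mathbb E[S\phi]\le\tfrac12\mathbb E|S|\le\frac\varepsilon2. \tag{12}$$
Lowering a weight keeps every timely path timely, so all terms on the left are nonnegative.

Suppose $T_\kappa=t$ and $B_o\le1/2$, and take a timely path of weight $t$ to $m$. Each slow link $e$ on it contributes $\ell B_e$ to the sum in (12). The links before the first slow link belong to $K_o$. Every other link of the path belongs to $K_e$, where $e$ is the last slow link at or before it.

The numbers $\delta_f$ sum to at least 1 along the path. Hence the numbers $B_e$ sum to at least $1/2$ over its slow links. It follows from (12) that
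$$\mathbb P(T_\kappa=t,\ B_o\le1/2)\le\varepsilon/\ell.$$
Finally, $\mathbb P(f\in K_o)\le p_f$, so the Markov and Cauchy–Schwarz inequalities give
$$\mathbb P(B_o>1/2)\le2\sum_f\delta_f\,\mathbb P(f\in K_o)\le2\Big(\mathbb E|K_o|\sum_fp_f\delta_f^2\Big)^{1/2}\le2\varepsilon.$$
Summing over $j$ values of $t$ yields $Q(j)\le2\varepsilon+j\varepsilon/\ell$. ∎

### Proof of Lemma 3

A *trail* is a directed walk with distinct links. Its weight is the product of the probabilities $p_e$ of its links. At every node, the incoming $p_e$ and the outgoing $p_e$ each sum to at most $\beta$. The trails of length $j$ that start at a given node thus have total weight at most $\beta^j$. The same holds for those that end there.

We first show that, in the network and in each of its subgraphs,
$$\mathbb E(1+|K_v|)^2\le(1-\beta)^{-3}. \tag{13}$$
Choose a tree of fast links directed away from $v$ that spans the nodes reachable from $v$ by fast links. Represent $f\in K_v$ by the tree path to its tail, followed by $f$. Add the empty trail, to get $1+|K_v|$ trails in all.

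An ordered pair of these trails splits into a common prefix and two remainders. The three pieces may be empty, share no link, and determine the pair. The expected number of such triples of fast trails is at most $(\sum_{j\ge0}\beta^j)^3$, which proves (13).

If $f\in K_e$, there is a trail $e=e_0,\dots,e_j=f$ with $e_1,\dots,e_j$ fast. Let $v_i$ be the head of $e_i$. Let $K'_{v_i}$ be defined like $K_{v_i}$, with the links of this trail deleted. These sets are independent of the weights on the trail, and
$$|K_e|\le\sum_{i=0}^j\big(1+|K'_{v_i}|\big).$$
By (13), the conditional second moment of $|K_e|$, given that $e_1,\dots,e_j$ are fast, is at most $(j+1)^2(1-\beta)^{-3}$. Summing over trails that end in $f$ gives
$$\sum_ep_e\,\mathbb E\big[|K_e|^2\mathbf 1\{f\in K_e\}\big]\le\frac{p_f}{(1-\beta)^3}\sum_{j\ge0}(j+1)^2\beta^j\le\frac{2p_f}{(1-\beta)^6}.$$
The bound on $\mathbb E|K_o|$ also follows from (13). ∎

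### Proof of Lemma 4

This is a geometric-weight version of the variance bounds in [20], [21]. Let $\xi$ be geometric with parameter $\mu$, and let $\phi$ have bounded increments $\phi_i=\phi(i+1)-\phi(i)$. Then
$$\phi(\xi)=\phi(1)+\sum_{i\ge1}\phi_i\mathbf 1\{\xi>i\}.$$
The indicators have nonnegative covariances. Row $i$ of their covariance matrix sums to $\operatorname{Cov}(\mathbf 1\{\xi>i\},\xi)=i(1-\mu)^i$. Using $2\phi_i\phi_{i'}\le\phi_i^2+\phi_{i'}^2$, we get
$$\operatorname{Var}\phi(\xi)\le\sum_i\phi_i^2\,i(1-\mu)^i\le\mu^{-1}\,\mathbb E\big[\xi\,\phi_\xi^2\big].$$

Represent $D$ as the passage time without deadlines. By the Efron–Stein inequality, its variance is at most the sum over $e$ of its expected variance in $\xi_e$ with the other weights fixed. Raising $\xi_e$ by one raises $D$ by at most one, and does so only if $e$ lies on every optimal path. The weights of such links sum to at most $D$. Hence $\operatorname{Var}D\le\mathbb ED/\mu_{\min}$. ∎
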